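\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Run}{\mathcal{R}}

\begin{document}

\title{Tight Bounds on the Short-Side Advantage\\[2mm] for $k$-Wise Uniform Hospital Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a market with $n+1$ doctors, $n$ hospitals and independent uniformly random preferences, doctor-proposing deferred acceptance gives the doctors an average rank of order $n/\log n$ and the hospitals one of order $\log n$. We determine how much of this short-side advantage remains if each hospital is only assumed to rank every $k$ doctors in a uniformly random relative order. The doctors' lists stay uniform and all lists stay independent. For $k\to\infty$ with $k=o(\sqrt{n/\log n})$, we construct such a market in which, with high probability, the doctors' average rank is only
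\[
(1+o(1))\,\frac{k^2}{j_0^2}\,\log\frac{n}{k^2\log n},
\]
where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. We also prove that no such market does better, even in the leading constant. The order of the short-side advantage, in expected ranks, is guaranteed if and only if $k=\Omega(\sqrt{n/\log n})$.
\end{abstract}

\section{Introduction}

This paper asks how random the hospitals' preferences must be for the short-side advantage to appear. Suppose first that all lists are complete, independent and uniformly random. With $n$ agents per side, doctor-proposing deferred acceptance yields average ranks of about $\log n$ for the doctors and $n/\log n$ for the hospitals~\cite{Wil72,Pit89}. Ashlagi, Kanoria and Leshno~\cite{AKL17} discovered that one more doctor exchanges these two values, and Pittel~\cite{Pit19} proved sharp concentration for both.

Mauras, Pra\l{}at and Vetta~\cite{MPV25} gave a proof that follows the doctors' proposals directly. Their argument inspects only part of a hospital's list: its top $O(\log n)$ places, and the ranks of its first $\Theta(n/\log n)$ proposers. This suggests that their hypothesis can be weakened. Since a hospital compares about $n/\log n$ doctors, one might guess that its list has to look uniform on sets of that size. We show that the correct size is the square root, $\sqrt{n/\log n}$. For smaller $k$ we construct hospital lists that are exactly uniform on every set of $k$ doctors, but under which the advantage shrinks. For constant $k$, the doctors even regain the logarithmic ranks of a balanced market. A matching bound shows that the construction is asymptotically optimal whenever $k\to\infty$ and $k=o(\sqrt{n/\log n})$. Throughout, the lists are independent and those of the doctors are uniform.

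\bigskip

Section~\ref{sec:background} reviews the model and earlier work. Section~\ref{sec:result} states the result and outlines the argument, and the details follow in Section~\ref{sec:proof}.

\section{Background}\label{sec:background}

\subsection{The Stable Matching Problem}

Let $D$ be a set of doctors and $H$ a set of hospitals. Each agent has a strict list of acceptable partners on the other side, and we write $g\succ_h d$ if hospital $h$ prefers $g$ to $d$. A matching $\mu$ of mutually acceptable pairs is \emph{stable} if no doctor and hospital prefer each other to their assignments under $\mu$. Our markets have complete lists; incomplete ones occur only inside proofs.

\subsection{The Deferred-Acceptance Algorithm}

In the algorithm of Gale and Shapley~\cite{GS62}, an unmatched doctor proposes to the next hospital on its list. The hospital holds its best acceptable proposer so far and rejects the others. This repeats until no unmatched doctor can propose. We need two classical facts, both valid for incomplete lists; see~\cite{GI89}.
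\begin{itemize}
\item[(F1)] Whatever the order of the proposals, the output is the stable matching that is best for every doctor and worst for every hospital.
\item[(F2)] All stable matchings match the same set of agents.
\end{itemize}

\subsection{The Random Matching Model}

For uniform lists with $n+1$ doctors and $n$ hospitals, with high probability the average ranks in every stable matching are $(1+o(1))n/\log n$ and $(1+o(1))\log n$, respectively~\cite{Pit19}. A short proof of the advantage is due to Cai and Thomas~\cite{CT22}. It is known that the advantage can disappear when lists are short~\cite{KMQ21,PS24} or correlated with a common ranking~\cite{Wan26}. In our examples the lists are complete, and no comparison among $k$ doctors reveals any bias.

\subsection{Rankings with Limited Independence}

A random ranking of $D$ is \emph{$k$-wise uniform} if it puts each set of $k$ doctors in each of the $k!$ relative orders with equal probability. This is the $k$-rankwise independence of Itoh, Takei and Tarui~\cite{ITT00}. Kesselheim, Kleinberg and Niazadeh~\cite{KKN15} studied an approximate version for the secretary problem. They observed that it controls the low moments of positions, and then applied polynomial approximation; our proof starts from the same idea. Square-root thresholds arising from Chebyshev polynomials appear in the work of Linial and Nisan~\cite{LN90} on approximate inclusion-exclusion. The classical moment problem was used to find extremal $k$-wise independent bits in~\cite{BGP12}. We know of no earlier bounds on the short-side advantage for $k$-wise uniform rankings.

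\section{Our Result}\label{sec:result}

The analyses in~\cite{AKL17,CT22,MPV25} rely on deferred decisions: the unexamined part of a hospital's list is still uniform. This tool is not available here. A hospital may examine far more than $k$ doctors, and its answers affect who proposes to it next. We replace deferred decisions on the hospitals' side by counting the outcomes that a few hospitals are able to cause.

\subsection{Statement of the Result}

A \emph{$k$-wise uniform market} has $n+1$ doctors and $n$ hospitals with independent complete lists. Each doctor's list is uniform and each hospital's list is $k$-wise uniform. Different hospitals may use different distributions. Let $\mu$ be the output of the doctor-proposing algorithm, let $r_a(b)$ be the rank of $b$ on the list of $a$, and put
\[
A_D=\frac1{n+1}\sum_{d\in D}r_d(\mu(d)),\qquad A_H=\frac1n\sum_{h\in H}r_h(\mu(h)).
\]
The unmatched doctor is given rank $n$, so that $(n+1)A_D$ is the number of proposals. We write \emph{a.a.s.}\ for ``with probability $1-o(1)$ as $n\to\infty$''. Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$, and define
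\[
\Lambda=\frac{n}{k^2\log n},\qquad \rho=\frac{k^2\log\Lambda}{j_0^2}.
\]

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an integer $K$ such that the following hold whenever $k=k(n)$ satisfies $k\ge K$ and $\Lambda\ge K$.
\begin{itemize}
\item[(a)] There is a $k$-wise uniform market, with identically distributed hospital lists, in which a.a.s.\ $A_D\le(1+\eps)\rho$ and $A_H\ge(1-\eps)n/\rho$.
\item[(b)] In every $k$-wise uniform market, $A_D\ge(1-\eps)\rho$ a.a.s., and $\E(A_H)\le(1+\eps)n/\rho$ for all large $n$.
\end{itemize}
\end{theorem}

By (F1), part (b) applies to all stable matchings. For fixed $k$, part (a) applied to $\max\{k,K\}$ gives $A_D=O(\log n)$ and $A_H=\Omega(n/\log n)$, as in a balanced market. At the other end of the range we obtain the threshold.

\begin{corollary}
If $k=\Omega(\sqrt{n/\log n})$, then every $k$-wise uniform market has $A_D=\Omega(n/\log n)$ a.a.s.\ and $\E(A_H)=O(\log n)$. If $k=o(\sqrt{n/\log n})$, then some $k$-wise uniform market has $A_D=o(n/\log n)$ and $A_H=\omega(\log n)$ a.a.s.
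\end{corollary}
\begin{proof}
We have $\rho=\frac{n}{\log n}\cdot\frac{\log\Lambda}{j_0^2\Lambda}$, and $k$-wise uniformity implies $k'$-wise uniformity for $k'\le k$. Take $\eps=1/2$. Apply (b) to $\min\{k,\lfloor\sqrt{n/(K\log n)}\rfloor\}$ and (a) to $\max\{k,K\}$.
\end{proof}

The threshold is this high because relative orders say little about the very top of a list. If the ranks themselves are controlled, the same method shows that pairs suffice for the bound on $A_D$.

\begin{proposition}\label{prop:pairs}
Consider $n+1$ doctors and $n$ hospitals with independent complete lists, those of the doctors being uniform. Suppose that, for all $h$ and all $d\ne g$, the pair $(r_h(d),r_h(g))$ is uniform over pairs of distinct ranks. Then $A_D=\Omega(n/\log n)$ a.a.s.
\end{proposition}

\subsection{Sketch of the Argument}

Rescale positions on a list to $[0,1]$. The position of a doctor then has essentially the first $k-1$ moments of a uniform variable. Gaussian quadrature shows that such a variable can avoid an initial interval of length about $\xi=j_0^2/k^2$, but not a longer one (Observation~1).

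Suppose that each hospital has received about $Y$ proposals. A doctor at position $\xi$ should beat all of them with probability about $e^{-Y\xi}$, and of order $n\xi$ hospitals place it near that position. Some doctor can be rejected everywhere once $n\xi e^{-Y\xi}$ falls to about $\log n$. This happens at $Y\approx\rho$.

To prove (b), we show that the top of a list samples any fixed weighting of the doctors accurately (Observation~2). The relevant weighting records how far each doctor has proposed, so it is not fixed. However, $t$ hospitals with at most $N$ proposals each can cause at most $N^t$ outcomes in which they are all matched (Observation~3). This is small enough for a union bound (Observations~4 and~5). To prove (a), we use quadrature to keep about $\sqrt k$ doctors away from the top of every list (Observation~6). We then show that the algorithm cannot continue much beyond $Y=\rho$ (Observation~7).

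\section{The Proof}\label{sec:proof}

Fix $0<\eps\le1/10$. It suffices to prove Theorem~\ref{thm:main} with factors $1\pm O(\eps)$, where the implied constants are absolute. The letter $C$ denotes constants that depend only on $\eps$. We take $K$ large in terms of $\eps$, and $n$ large. Put
\[
\xi=j_0^2/k^2,\qquad \eta=\Lambda^{-\eps},\qquad m=2\lceil3/\eps\rceil .
\]
We will repeatedly use
\[
\rho\xi=\log\Lambda,\qquad n\xi=j_0^2\Lambda\log n,\qquad \eta^{m/2}\le\Lambda^{-3},\qquad n^{-1/4}\le\eta\le\eps/2 .
\]
Moreover, $\rho\ge k^2$ and $\rho\ge100\log n$. For the latter, note that $\log\Lambda\ge\frac14\log n$ when $k\le n^{1/3}$. For a vector $y$ indexed by $D$ we write $y(T)=\sum_{d\in T}y_d$.

\subsection{Concentration Inequalities and Quadrature}

Let $B$ be a Poisson variable, or a sum of independent Bernoulli variables, with mean $\lambda$. For $0\le u\le\lambda$, Chernoff's bound~\cite{JLR} gives
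\[
\prob(B\le\lambda-u)\le e^{-u^2/(2\lambda)},\qquad \prob(B\ge\lambda+u)\le e^{-u^2/(3\lambda)} .
\]
Next, consider a sum of independent centred variables, each at most $\eta$ in absolute value, with total variance $\sigma^2$. By Rosenthal's inequality~\cite{Ros70}, its $m$th moment is at most $C(\sigma^2+\eta^2)^{m/2}$.

The $r$-point Gauss--Legendre rule has nodes $0<z_1<\dots<z_r<1$ and weights $w_i>0$ such that $\sum_iw_iG(z_i)=\int_0^1G$ for every polynomial $G$ of degree at most $2r-1$. Its first node satisfies
\begin{equation}\label{eq:node}
\lim_{r\to\infty}4r^2z_1=j_0^2 ;
\end{equation}
see~\cite[Section~3.4 and Theorem~8.1.2]{Sze75}.

\subsection{Observation 1}

We attach auxiliary \emph{scores} to each hospital $h$. Draw $n+1$ independent uniform points of $[0,1]$, independently of everything else, and let $V_h(d)$ be the $r_h(d)$th smallest. We omit the subscript when discussing one hospital. If the list is uniform, then the scores are independent and uniform.

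Given the list, two doctors $f,f'$ with ranks $i<i'$ satisfy the standard formula for uniform order statistics,
\[
\E\big(V(f)^aV(f')^b\mid\text{list}\big)=\frac{(i)_a\,(i'+a)_b}{(n+2)_{a+b}},\qquad\text{where }(u)_a=u(u+1)\cdots(u+a-1).
\]
This is a polynomial of degree $a+b$ in the ranks, and taking $b=0$ covers a single doctor. The rank of $f$ is $1+\sum_g\one[g\succ f]$. Now let $F$ be a set of one or two doctors. A product of at most $k-|F|$ indicators $\one[g\succ f]$ with $f\in F$, multiplied by any function of the order within $F$, depends on the relative order of at most $k$ doctors. Its expectation is thus the same as for a uniform list. This proves the following.

\begin{lemma}\label{lem:transfer}
Let the list be $k$-wise uniform and let $1\le|F|\le2$. A polynomial of total degree at most $k-|F|$ in the variables $V(f)$ and $\one[g\succ f]$, for $f\in F$ and $g\in D$, has the same expectation as under independent uniform scores. \qed
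\end{lemma}

A variant of the classical Chebyshev--Markov--Stieltjes argument now shows that no doctor can be kept much further than $\xi$ from the top.

\begin{lemma}\label{lem:top}
For a $k$-wise uniform list and every doctor $d$, $\prob\big(V(d)\le(1+\eps)\xi\big)\ge\eps/k^2$.
\end{lemma}
\begin{proof}
Let $p=(1+\eps)\xi$ and use the rule with $r=\lfloor k/2\rfloor$ nodes. By~\eqref{eq:node}, $z_1\le(1+\eps/2)\xi$. Let $\ell$ be the polynomial of degree $r-1$ that equals $1$ at $z_1$ and vanishes at the other nodes. Then $\int_0^1\ell^2=w_1$. The Legendre polynomials $P_i$ on $[0,1]$ are orthogonal, with $|P_i|\le1$ and $\int_0^1P_i^2=1/(2i+1)$. Expanding $\ell$ in this basis and applying Cauchy--Schwarz gives $\ell^2\le w_1\sum_{i<r}(2i+1)=r^2w_1$ on $[0,1]$. The polynomial $(p-v)\ell(v)^2$ has degree $2r-1\le k-1$. Hence, by Lemma~\ref{lem:transfer},
\[
w_1(p-z_1)=\E\big((p-V(d))\,\ell(V(d))^2\big)\le p\,r^2w_1\,\prob(V(d)\le p).
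\]
Finally, $(p-z_1)/p\ge\eps/4$ and $r^2\le k^2/4$.
\end{proof}

\subsection{Observation 2}

To isolate the top of a list we use a Jackson-type kernel. Given $p\ge k^{-2}$, put $s=\max\{1,\lfloor p^{-1/2}/(4m)\rfloor\}$ and define
\[
q(v)=\left(\frac{\sin s\theta}{s\sin\theta}\right)^2\qquad\text{for } v=\sin^2\theta,\quad 0\le\theta\le\pi/2 .
\]
Since $\cos2s\theta$ is a polynomial of degree $s$ in $\cos2\theta=1-2v$, the function $q$ is a polynomial of degree $s-1$. It satisfies $0\le q(v)\le\min\{1,1/(s^2v)\}$, and $1/s^2\le64m^2p$. If $s=1$, then $q=1$. If $s>1$ and $v\le p$, then $s\theta\le\pi/2$ and so $q(v)\ge4/\pi^2>1/3$. Taking $Q=(3q)^m$ gives the next lemma.

\begin{lemma}\label{lem:kernel}
For every $p\ge k^{-2}$ there is a polynomial $Q$ of degree at most $k/4$ such that $\one[v\le p]\le Q(v)\le C(1+v/p)^{-m}$ on $[0,1]$. \qed
\end{lemma}

For a weighting $y$ of the doctors, define the \emph{discrepancy} at $d$ by
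\[
\Delta_h(d,y)=\sum_{g\ne d}y_g\big(\one[g\succ_h d]-V_h(d)\big).
\]
It compares the weight that $h$ ranks above $d$ with the amount predicted by the score of $d$.

\begin{lemma}\label{lem:disc}
Let $p\ge k^{-2}$ and $Yp\ge1$. Fix $y\in[0,\eta]^D$ with $y(D)\le Y$, and a set $F\ni d$ of at most two doctors. For a $k$-wise uniform list and every $u>0$,
\[
\prob\big(|\Delta(d,y)|\ge u\text{ and }V(f)\le p\text{ for all }f\in F\big)\le C\,p^{|F|}(\eta Yp)^{m/2}u^{-m}.
\]
\end{lemma}
\begin{proof}
The probability is at most $u^{-m}\E\big(\Delta(d,y)^m\prod_{f\in F}Q(V(f))\big)$. The polynomial has degree at most $m+k/2\le k-2$, so by Lemma~\ref{lem:transfer} we may compute with independent uniform scores. Condition on the scores in $F$, with $V(d)=v$. The other member of $F$, if there is one, contributes at most $\eta$ to $|\Delta(d,y)|$. The remaining terms are independent and centred, with total variance at most $\eta Yv$. Since $\eta\le Yp$, the conditional $m$th moment is at most
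\[
C(\eta Yv+\eta^2)^{m/2}\le C(\eta Yp)^{m/2}(1+v/p)^{m/2}.
\]
Now multiply by the bounds on $Q$ and integrate, using $\int_0^\infty(1+v/p)^{-m/2}\,dv\le p$ once for each member of $F$.
\end{proof}

\subsection{Observation 3}

Generate the doctors' lists from independent exponential variables $X_{dh}$ of mean one, with smaller values preferred. Each doctor $d$ has a \emph{clock} $x_d$, initially zero, and proposes to $h$ when $x_d$ reaches $X_{dh}$. In the \emph{capped run}, we always advance, at unit speed, the clock of the lowest-indexed unmatched doctor with $x_d<\eta$. The elapsed time is therefore $x(D)$. The run ends when no such doctor remains, and we call its output $\nu$.

This is deferred acceptance for the market in which $d$ lists only the hospitals with $X_{dh}\le\eta$. It is also an initial part of an execution on the complete lists. Thus it makes at most $(n+1)A_D$ proposals, and each hospital weakly prefers $\mu$ to $\nu$.

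\begin{lemma}\label{lem:clock}
Fix the hospitals' lists, possibly incomplete, and let $Y\ge12\log n$. The following hold for any cap $\eta\in[n^{-1/4},1/4]$.
\begin{itemize}
\item[(a)] A given hospital receives more than $2Y$ proposals by time $Y$ with probability at most $n^{-4}$.
\item[(b)] The probability that the run lasts beyond time $Y$ but makes fewer than $(1-3\eta)nY$ proposals is $o(1)$.
\item[(c)] Fix also a doctor $d$, its values $X_{dh}$, and sets $T_h\subseteq D\setminus\{d\}$. The run can be coupled with independent exponential variables $\tau_h$ of mean one so that, at every moment, $h$ has received a proposal from $T_h$ if and only if $x(T_h)\ge\tau_h$.
\end{itemize}
\end{lemma}
\begin{proof}
By memorylessness, the running doctor proposes at rate one to each hospital it has not yet tried. So the count in (a) is dominated by a Poisson variable of mean $Y$, and Chernoff's bound applies. For (b), a.a.s.\ no doctor has more than $2\eta n$ values below $\eta$. Until some doctor has made more than $2\eta n$ proposals, or the run ends, the proposals dominate a Poisson process of rate $(1-2\eta)n$. Chernoff's bound applies again.

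For (c), draw the $\tau_h$ in advance. Whenever a doctor $g\ne d$ starts or resumes running, it needs a waiting time for each untried hospital $h$. Use $\tau_h-x(T_h)$ if $g\in T_h$ and $h$ has had no proposal from $T_h$, and use a fresh exponential variable otherwise. Given the history, these waiting times are independent exponential variables of mean one. So the run has the correct law.
\end{proof}

We next bound the influence of a set $R$ of hospitals. For $\mathbf i\in\{1,2,\dots,\infty\}^R$, let $\Run(\mathbf i)$ be the capped run in which each $h\in R$ accepts its $i_h$th proposer and rejects all others. \emph{This run does not depend on the lists or scores of $R$.} The following lemma is a form of the known non-bossiness of deferred acceptance on the receiving side (see~\cite{AD17}). The device of letting a receiver reject its proposers goes back at least to~\cite{KMP90}.

\begin{lemma}\label{lem:index}
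For every realization of the market there is a vector $\mathbf I$ such that $\Run(\mathbf I)$ ends with the same matching, clocks and set of proposals as the true capped run. If $h\in R$ is matched, then $\nu(h)$ is its $I_h$th proposer in $\Run(\mathbf I)$. Otherwise, $I_h=\infty$.
\end{lemma}
\begin{proof}
Modify the capped market so that each $h\in R$ lists only $\nu(h)$, or nobody if it is unmatched. The run on this market has the form $\Run(\mathbf I)$; call its output $\nu'$. The matching $\nu$ remains stable after the modification. So every doctor weakly prefers $\nu'$ to $\nu$ by (F1), and $\nu'(h)=\nu(h)$ for $h\in R$ by (F2). A pair $(d,h)$ that blocks $\nu'$ in the unmodified capped market must have $h\in R$, and then it blocks $\nu$ too. Hence $\nu'$ is stable there, and (F1) gives $\nu'=\nu$. The final matching determines the final clocks and the set of proposals.
\end{proof}

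\subsection{Observation 4}

Here and in Observation~5, we consider an arbitrary $k$-wise uniform market and set
\[
Y=(1-4\eps)\rho,\qquad N=\lfloor2Y\rfloor,\qquad t=\lceil\log n\rceil .
\]
Following~\cite{MPV25}, we rule out early termination by looking at the hospitals that rank an unmatched doctor highly.

\begin{lemma}\label{lem:long}
The capped run ends by time $Y$ with probability $O(n^{-2})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:clock}(a), we may discard the event that some hospital receives more than $N$ proposals by time $Y$. Some doctor is unmatched in $\nu$. It therefore suffices to fix $d$ and bound by $2n^{-3}$ the probability that the run ends by time $Y$, with $d$ unmatched and with at most $N$ proposals per hospital.

Let $p=(1+\eps)\xi$, so that $1\le Yp\le(1-3\eps)\log\Lambda$. Given the hospitals' lists and scores, apply Lemma~\ref{lem:clock}(c) with $T_h=\{g:g\succ_hd\}$. Call $h$ \emph{promising} if
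\[
V_h(d)\le p,\qquad X_{dh}\le\eta,\qquad \tau_h>(1-2\eps)\log\Lambda .
\]
Hospitals are promising independently of each other. By Lemma~\ref{lem:top}, the expected number of promising hospitals is at least
\[
n\cdot\frac{\eps}{k^2}\cdot\frac\eta2\cdot\Lambda^{-1+2\eps}=\frac\eps2\Lambda^{\eps}\log n\ge24\log n .
\]
So there are at least $t$ of them, except with probability $n^{-3}$.

Suppose that the run ends as described, with final clocks $x$. A promising hospital $h$ has rejected $d$, so $\nu(h)\in T_h$ and $x(T_h)\ge\tau_h$. Therefore
\begin{equation}\label{eq:bad}
V_h(d)\le p,\qquad V_h(\nu(h))\le p,\qquad \Delta_h(d,x)\ge1,
\end{equation}
where the last inequality holds because $\Delta_h(d,x)\ge\tau_h-Yp\ge\eps\log\Lambda$.

It remains to bound the probability that the run ends as described and~\eqref{eq:bad} holds on some set $R$ of $t$ hospitals. By Lemma~\ref{lem:index}, $(x,\nu)$ is then the outcome of $\Run(\mathbf i)$ for some $\mathbf i\in\{1,\dots,N\}^R$. Fix $R$ and $\mathbf i$, and condition on all the values $X_{gh}$ and on the lists outside $R$. The outcome of $\Run(\mathbf i)$ is now fixed. We may assume that its duration is at most $Y$ and that it matches each $h\in R$ to a doctor other than $d$. The hospitals in $R$ still have independent lists and scores with their original laws. Applying Lemma~\ref{lem:disc} to each of them, and summing over $R$ and $\mathbf i$, gives the bound
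\[
\binom nt N^t\Big(Cp^2(\eta Yp)^{m/2}\Big)^t
\le\Big(C\,\frac{np}{t}\,\eta^{m/2}(Yp)^{m/2+1}\Big)^t
\le\Big(C\Lambda^{-2}(\log\Lambda)^{m/2+1}\Big)^t\le n^{-3}.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:long} and~\ref{lem:clock}(b) give $A_D\ge(1-O(\eps))\rho$ a.a.s., which is the first half of Theorem~\ref{thm:main}(b).

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
In this proof only, take $\eta=1/4$, $Y=cn/\log n$ and $N=\lfloor2Y\rfloor$, for a small constant $c>0$. Let $L=\lceil200\log n\rceil$ and fix $d$. The expected number of hospitals with $r_h(d)\le L$ and $X_{dh}\le\eta$ is at least $24\log n$. So there are at least $t$ of them, except with probability $n^{-3}$. If $d$ is unmatched, each of them has both $d$ and $\nu(h)$ in its top $L$ places. By the union bound above, this happens with at most $N$ proposals per hospital with probability at most
\[
\binom ntN^t(L/n)^{2t}\le\big(2eYL^2/(tn)\big)^t\le n^{-3},
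\]
provided $c$ is small. Sum over $d$ and apply Lemma~\ref{lem:clock}(a) and~(b).
\end{proof}

\subsection{Observation 5}

The next lemma completes the proof of Theorem~\ref{thm:main}(b).

\begin{lemma}
Every hospital $h$ satisfies $\E\big(r_h(\mu(h))\big)\le(1+O(\eps))n/Y$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:index} with $R=\{h\}$, and let $I$ be the resulting index. Let $y^i$ be the clock vector of $\Run(i)$ at time $Y$, or at its end if that is earlier. Let $f_i$ be the $i$th proposer to $h$ in $\Run(\infty)$, if there is one. None of the $y^i$ or $f_i$ depends on the list or scores of $h$.

Let $\mathcal G$ be the event that the true capped run lasts beyond time $Y$, and that $h$ receives at most $N$ proposals by time $Y$ in $\Run(\infty)$. It fails with probability $O(n^{-2})$. On $\mathcal G$, the vector $y=y^I$ has $y(D)=Y$ and is coordinatewise at most the final clock vector $x$. The runs $\Run(i)$ and $\Run(\infty)$ agree until the $i$th proposal to $h$. Hence, on $\mathcal G$,
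\begin{equation}\label{eq:cases}
\text{either}\quad y=y^\infty,\qquad\text{or}\quad I\le N\ \text{ and }\ \nu(h)=f_I .
\end{equation}

Let $W=V(\nu(h))$, with $W=1$ if $h$ is unmatched, and let $S=\{d:V(d)<W\}$. Then $r_h(\mu(h))\le|S|+1$. Write $T(d)=\{g:g\succ_hd\}$. We count three types of doctors $d\in S$ on the event $\mathcal G$.

\emph{Type 1: $V(d)<\eps W$.} The lists and the values $X_{gh'}$ determine $\mathcal G$ and $S$. Given these and $W$, the set of scores in $S$ is distributed as $|S|$ independent uniform points of $[0,W]$. The expected count is thus $\eps\,\E(|S|\one_{\mathcal G})$.

\emph{Type 2: $x(T(d))\ge(1-\eps)YV(d)-2\eps$.} If $d\in S$, then nobody in $T(d)$ has proposed to $h$. Given the hospitals' lists and scores, Lemma~\ref{lem:clock}(c) shows that $d$ is in $S$ and of this type with probability at most $\exp(2\eps-(1-\eps)YV(d))$. The scores form a set of $n+1$ independent uniform points. So the expected count is at most
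\[
(n+1)\int_0^1e^{2\eps-(1-\eps)Yv}\,dv\le(1+O(\eps))\,n/Y .
\]

\emph{Type 3: the rest.} Here $W\le V(d)/\eps$ and, since $y_d\le\eta\le\eps$,
\[
\Delta(d,y)\le x(T(d))-V(d)(Y-y_d)\le-\eps\big(1+YV(d)\big).
\]
Put $p_l=2^l\xi$, and let $l\ge0$ be the least integer with $V(d)\le p_l$. As $Y\xi\ge2$, we have $|\Delta(d,y)|\ge\eps2^l$. Also, $V(d)$ and $W$ are at most $p_l/\eps$. In view of~\eqref{eq:cases}, apply Lemma~\ref{lem:disc} with $p=p_l/\eps$ to $y^\infty$ and $F=\{d\}$, and to $y^i$ and $F=\{d,f_i\}$ for each $i\le N$ such that $f_i$ exists and differs from $d$. Since $Yp_l\le2^l\log\Lambda$, the expected count is at most
\[
Cn\sum_{l\ge0}(p_l+Np_l^2)(\eta Yp_l)^{m/2}2^{-lm}
\le\frac{Cn}{Y}\,\Lambda^{-3}(\log\Lambda)^{m/2+2}\sum_{l\ge0}2^{(2-m/2)l}\le\frac{\eps n}{Y}.
\]

Adding the three counts gives $(1-\eps)\E(|S|\one_{\mathcal G})\le(1+O(\eps))n/Y$. The failure of $\mathcal G$ contributes $o(1)$ to the expected rank, and $n/Y\to\infty$. The lemma follows.
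\end{proof}

\subsection{Observation 6}

We now construct the market for Theorem~\ref{thm:main}(a). Call a fixed set of $M=\lceil\sqrt k\rceil$ doctors \emph{special}, and the others \emph{ordinary}. Take the Gauss--Legendre rule with $r=\lceil(k+M)/2\rceil$ nodes. By~\eqref{eq:node}, $(1-\eps)\xi\le z_1\le2\xi$. Define a random variable $Z$ by
\[
\prob(Z=z_i)=w_i\,M(1-z_i)^{M-1}.
\]
The rule is exact up to degree $k+M-1$. So these probabilities sum to one, and $Z$ has the same first $k$ moments as the minimum $Z^*$ of $M$ independent uniform variables.

Each hospital $h$ independently draws a copy of $Z$ and assigns \emph{marks} $U_h(d)$ as follows. A uniformly chosen special doctor receives the mark $Z$. The other special doctors receive independent uniform marks in $[Z,1]$. The ordinary doctors receive independent uniform marks in $[0,1]$. The hospital prefers smaller marks.

If $Z$ were replaced by $Z^*$, all marks would be independent and uniform. Write the special marks as $Z+(1-Z)u_s$, where the vector $u$ is independent of $Z$. Given $u$ and $Z$, consider the probability that $k$ specified doctors appear in a specified order. If the order is inconsistent with $u$, it is zero for every $Z$. Otherwise, the special marks among these doctors cut $[0,1]$ into intervals whose lengths $\lambda_j$ are affine in $Z$. The probability is then $\prod_j\lambda_j^{a_j}/a_j!$, where $a_j$ ordinary doctors must fall in the $j$th interval. This is a polynomial in $Z$ of degree at most $k$, so its expectation is the same for $Z$ and $Z^*$.

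For the same reason, the joint moments of the special marks up to total degree $k$ are those of independent uniform variables. We may therefore bound their distribution by integrating the polynomial $Q$ of Lemma~\ref{lem:kernel}. As $z_1\ge k^{-2}$, we obtain the following.

\begin{lemma}\label{lem:example}
These lists are $k$-wise uniform. Every special mark is at least $z_1$. For distinct special doctors $s,s'$ and all $v>0$,
\[
\prob(U(s)\le v)\le Cv,\qquad \prob\big(\max\{U(s),U(s')\}\le v\big)\le Cv^2 . \tag*{\qed}
\]
\end{lemma}

\subsection{Observation 7}

For this market, set $Y=(1+4\eps)\rho$ and $Y'=(1-2\eta)Y$. Then
\[
Y'z_1\ge(1+4\eps)(1-\eps)^2\log\Lambda\ge(1+\eps)\log\Lambda .
\]
We run the algorithm with clocks but \emph{without a cap}. Time now means the sum of the ordinary clocks only.

Condition on the lists and marks of the special doctors. Give each hospital $h$ the local time $t_h=\sum_{d\text{ ordinary}}\min\{x_d,X_{dh}\}$, which never exceeds the elapsed time. It advances exactly when an ordinary doctor that has not tried $h$ is running. By memorylessness, as in Lemma~\ref{lem:clock}(c), we may generate the run from independent Poisson processes $\Pi_h$ of unit intensity on $[0,\infty)\times[0,1]$. When $t_h$ reaches the first coordinate of a point of $\Pi_h$, the running doctor proposes to $h$, and its mark is the second coordinate.

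Let $b_h(u)$ be the least mark among the points of $\Pi_h$ up to local time $u$, or $1$ if there is none. Then $\prob(b_h(u)>v)=e^{-uv}$ for $0\le v<1$.

\begin{lemma}\label{lem:short}
The algorithm ends by time $Y$, a.a.s.
\end{lemma}
\begin{proof}
First, a.a.s.\ no ordinary clock exceeds $\eta$ by time $Y$. To see this, fix an ordinary doctor $d$, condition on its values $X_{dh}$ and its marks as well, and use the Poisson processes for the other ordinary doctors only. Suppose some hospital $h$ has $X_{dh}\le\eta$ and $U_h(d)<1/Y<b_h(Y)$. Since $1/Y<z_1$, this hospital cannot reject $d$ by time $Y$, and so $x_d\le\eta$ until then. Each hospital independently has this property with probability at least $\eta/(6Y)$. As $\eta n/Y\ge\Lambda^{1-\eps}\log n/\log\Lambda\ge18\log n$, there is no such hospital with probability at most $n^{-3}$. A union bound over $d$ proves the claim.

Now return to the processes for all ordinary doctors. By Chernoff's bound, a.a.s.\ every $\Pi_h$ has at least one point by local time $Y'$ and at most $2Y$ points by local time $Y$. Assume these events and the claim above, and suppose that the run reaches time $Y$. The difference $Y-t_h$ comes only from ordinary doctors who have proposed to $h$, so it is at most $2Y\eta$. Thus $t_h\ge Y'$, and every hospital holds a doctor whose mark is at most $b_h(Y')$.

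Call a special doctor $s$ \emph{hopeless} if $U_h(s)>b_h(Y')$ for every $h$. At time $Y$, exactly $n$ doctors are held and none of them is hopeless. So it suffices to show that a.a.s.\ there are at least two hopeless doctors.

By Lemma~\ref{lem:example}, the probability $a=\prob(U_h(s)\le b_h(Y'))$ satisfies
\[
a=\E\big(e^{-Y'U(s)}\big)\le\int_{z_1}^\infty Cv\,Y'e^{-Y'v}\,dv=C\Big(z_1+\frac1{Y'}\Big)e^{-Y'z_1}\le Ck^{-2}\Lambda^{-1-\eps}.
\]
Hence $na\le C\Lambda^{-\eps}\log n$. If $k\le n^{1/3}$, then $na=o(1)$, and any two fixed special doctors are a.a.s.\ hopeless.

Suppose instead that $k>n^{1/3}$. We have $na\le\frac1{20}\log n$ and $M\ge n^{1/6}$. The expected number of hopeless doctors is therefore $M(1-a)^n\ge n^{1/6-1/10}\to\infty$. By Lemma~\ref{lem:example} again, the probability $a_2$ that two given special marks are both at most $b_h(Y')$ satisfies
\[
a_2\le\int_0^\infty Cv^2\,Y'e^{-Y'v}\,dv\le Ck^{-4}=o(1/n).
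\]
So two given special doctors are both hopeless with probability $(1-2a+a_2)^n\le(1+o(1))(1-a)^{2n}$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume that the algorithm ends by time $Y$, as Lemma~\ref{lem:short} allows. The number of ordinary proposals is at most the total number of points of the $\Pi_h$ up to local time $Y$, which a.a.s.\ is at most $(1+\eps)nY$. The special doctors make at most $Mn\le\eps nY$ proposals. Hence $A_D\le(1+O(\eps))\rho$ a.a.s.

The final partner of $h$ has mark at least $\beta_h=\min\{b_h(Y),z_1\}$. The variables $Y\beta_h$ are independent, with mean $1-e^{-Yz_1}\ge1-\eps$ and variance at most $2$. So a.a.s.\ $\sum_h\beta_h\ge(1-2\eps)n/Y$.

It remains to convert marks to ranks. Let $v\le1$ be a positive multiple of $\eps/Y$; there are at most $n$ such values. The probability that $h$ has fewer than $(1-\eps)nv$ ordinary marks below $v$ is at most $\exp(-\eps^3n/(8Y))\le n^{-4}$. A union bound shows that a.a.s.\ $r_h(\mu(h))\ge(1-\eps)n(\beta_h-\eps/Y)$ for every $h$. Averaging over $h$ gives $A_H\ge(1-O(\eps))n/\rho$.
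\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AD17} M.~O. Afacan and U.~M. Dur. When preference misreporting is harm[less]ful? \emph{J. Math. Econom.}, 72, 2017.
\bibitem{AKL17} I. Ashlagi, Y. Kanoria and J.~D. Leshno. Unbalanced random matching markets: the stark effect of competition. \emph{J. Polit. Econ.}, 125, 2017.
\bibitem{BGP12} I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem{CT22} L. Cai and C. Thomas. The short-side advantage in random matching markets. In \emph{SOSA}, 2022.
\bibitem{GS62} D. Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 69, 1962.
\bibitem{GI89} D. Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{ITT00} T. Itoh, Y. Takei and J. Tarui. On permutations with limited independence. In \emph{SODA}, 2000.
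\bibitem{JLR} S. Janson, T. \L{}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{KMQ21} Y. Kanoria, S. Min and P. Qian. In which matching markets does the short side enjoy an advantage? In \emph{SODA}, 2021.
\bibitem{KKN15} T. Kesselheim, R. Kleinberg and R. Niazadeh. Secretary problems with non-uniform arrival order. In \emph{STOC}, 2015. arXiv:1502.02155.
\bibitem{KMP90} D.~E. Knuth, R. Motwani and B. Pittel. Stable husbands. \emph{Random Structures Algorithms}, 1, 1990.
\bibitem{LN90} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.
\bibitem{MPV25} S. Mauras, P. Pra\l{}at and A. Vetta. A direct proof of the short-side advantage in random matching markets. arXiv preprint, January 2025.
\bibitem{Pit89} B. Pittel. The average number of stable matchings. \emph{SIAM J. Discrete Math.}, 2, 1989.
\bibitem{Pit19} B. Pittel. On likely solutions of the stable matching problem with unequal numbers of men and women. \emph{Math. Oper. Res.}, 44, 2019. arXiv:1701.08900.
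\bibitem{PS24} A. Potukuchi and S. Singh. Unbalanced random matching markets with partial preferences. arXiv preprint, 2024.
\bibitem{Ros70} H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8, 1970.
\bibitem{Sze75} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{Wan26} B. Wang. Random matching markets with correlated preferences. arXiv:2603.24526, 2026.
\bibitem{Wil72} L.~B. Wilson. An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12, 1972.
\end{thebibliography}

\end{document}
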